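\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mi}{\textup{I}}
\newcommand{\ent}{\textup{H}}
\newcommand{\kl}{\textup{D}}
\newcommand{\rd}{\textup{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\E[\textnormal{Regret}(T)]}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Rate-Distortion Characterization of Thompson Sampling for Semi-Bandits with Infinite Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the worst-case Bayesian regret of Thompson Sampling on every compact action space under Gaussian semi-bandit feedback. Gouverneur et al.~\cite{source} bounded the regret on infinite action spaces through covering numbers and proposed semi-bandit feedback as the next problem. We show that covering numbers do not determine the regret in this problem, and that a rate-distortion function of the action space, restricted to rarely observed regions, does. The upper bound holds for every prior and in every round, and it also covers Poisson observations and contextual bandits. On each action space some prior attains it, and on some finite subfamily no policy improves on it. The logarithmic factors do not depend on the number of actions or on their metric entropy. As an application, two natural action spaces with metric entropy of the same order have regret exponents $1/2$ and $2/3$.
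\end{abstract}

\begin{IEEEkeywords}
semi-bandits, Thompson Sampling, rate-distortion theory, strong data processing, regret bounds.
\end{IEEEkeywords}

\section{Introduction}

In a semi-bandit problem, an agent repeatedly chooses a subset of a ground space, collects the rewards located in that subset, and sees those rewards individually. The subset may be a route in a network, a region monitored by sensors, or the graph of a policy that assigns arms to contexts. In the last two cases the family $\cA$ of available subsets is typically infinite. Thompson Sampling (TS)~\cite{thompson} applies to all these problems without tuning, and one would like to know which property of $\cA$ governs its regret.

Russo and Van Roy~\cite{rvr16} bounded the TS regret through the entropy of the optimal action. Dong and Van Roy~\cite{dvr} replaced this entropy by that of a compressed statistic. Gouverneur, Rodr\'iguez-G\'alvez, Oechtering, and Skoglund~\cite{source} carried the compression argument to infinite action spaces, obtained bounds in terms of covering numbers, and left semi-bandit feedback open. These are upper bounds, and they do not say whether compression captures the true regret on a given action space. For semi-bandits on $d$ items, TS has regret $\tilde O(\sqrt{mdT})$ when actions have at most $m$ items~\cite{bs}, which is sharp for the hardest such families. Wagenmaker, Katz-Samuels, and Jamieson~\cite{wkj} gave upper bounds in terms of a Gaussian width of a finite action space, for an algorithm based on experimental design. For infinite families, upper bounds are known for unions of intervals~\cite{grant} and for policy classes with polynomial entropy~\cite{bibaut}.

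In this work, we define a rate-distortion quantity $\cC_T(\cA)$ and prove three statements. They hold up to factors logarithmic in the horizon and in the mass of the ground space, once $\cC_T(\cA)$ exceeds that mass.
\begin{enumerate}
\item For every prior, the TS regret is at most $\cC_T(\cA)$ (Theorem~\ref{thm:upper}).
\item For every $\cA$, some prior makes the TS regret at least $\cC_T(\cA)$ (Theorem~\ref{thm:ts}).
\item For every $\cA$, there is a finite subfamily on which every policy has regret at least $\cC_T(\cA)$ (Theorem~\ref{thm:all}).
\end{enumerate}
The two lower bounds are for Gaussian noise. We also show that the passage to a subfamily in the third statement cannot be avoided.

\section{Preliminaries}

\subsection{General Notation}

Let $(\cX,\mu)$ be a standard Borel measure space with $\mu(\cX)\le d$, where $d\ge1$. We identify sets with their indicator functions, modulo null sets. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and add a subscript $U$ when the integral is restricted to $U$. Random functions are taken jointly measurable, and pointwise statements hold for almost every $x$. Entropy, mutual information and relative entropy are denoted by $\ent$, $\mi$ and $\kl$. The letter $G$ denotes an independent standard Gaussian vector, $\Phi$ is the standard normal distribution function, and $c,C$ are positive absolute constants that may change between occurrences.

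\subsection{Problem setup}

The action space $\cA$ is a nonempty family of subsets of $\cX$, compact for the metric $\rho(a,b)=\mu(a\triangle b)$. The environment is a function $\Theta:\cX\to[-1,1]$ drawn from a known prior. No smoothness is assumed. The expected reward of $a$ is $\ip a\Theta$, and $A^\star=\pi_\star(\Theta)$ is a measurably chosen maximizer. After choosing $A_t$, the agent observes the linear functional
\[
Y_t(\phi)=\ip{\phi A_t}{\Theta}+W_t(\phi A_t)
\]
on bounded measurable $\phi$. The history $H^t$ consists of the actions and observations before round $t$. The noise satisfies
\begin{equation}\label{eq:noise}
\E\big[e^{W_t(\phi A_t)}\,\big|\,\Theta,H^t,A_t\big]\le e^{\|\phi A_t\|^2}\qquad\text{whenever }|\phi|\le1.
\end{equation}
In particular it is centered. For $T\ge2$, the Bayesian regret is $\Reg=\sum_{t=1}^T\E\ip{A^\star-A_t}{\Theta}$.

Condition \eqref{eq:noise} holds in the following problems. For the last two, use $e^y\le1+y+y^2$ for $|y|\le1$.
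\begin{itemize}
\item \emph{The Gaussian model.} The $W_t$ are independent white noises on $L^2(\mu)$. For counting measure on $d$ items, this is the combinatorial semi-bandit with independent standard Gaussian noise.
\item \emph{Sensor placement.} The agent sees the points in $A_t$ of a Poisson process with intensity at most one, and pays a known cost in $[0,1]$ per unit of measure.
\item \emph{Contextual bandits.} Contexts are i.i.d.\ with a fixed law, there are $d$ arms, and rewards $R_t$ lie in $[-1,1]$. Here $\mu$ is the context law times counting measure, $\cA$ consists of the graphs of the policies, and $Y_t(\phi)$ is $R_t$ times the value of $\phi$ at the observed context and arm.
\end{itemize}

\subsection{Thompson Sampling algorithm}

In round $t$, TS draws $\hat\Theta_t$ from the posterior given $H^t$ and plays $A_t=\pi_\star(\hat\Theta_t)$. Consequently,
\begin{equation}\label{eq:match}
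(A_t,H^t)\ \text{and}\ (A^\star,H^t)\ \text{have the same law.}
\end{equation}

\section{Rate-Distortion Complexity of the Action Space}

The bound of~\cite{source} has the form $\varepsilon T+\sqrt{\tilde\Gamma\,T\,\ent(A^\star_\varepsilon)}$, where $\tilde\Gamma$ bounds an information ratio and $A^\star_\varepsilon$ is a quantization of $A^\star$. Under semi-bandit feedback, bounding the two factors separately is wasteful. Information is expensive only about regions that are rarely observed, and the actions may have little entropy in those regions.

For a random action $B$ in $\cA$, call $\bar B(x)=\bP(x\in B)$ its \emph{coverage}. A \emph{statistic} of $B$ is the output $Z$ of a channel with input $B$ and finite output alphabet. Its \emph{distortion on $U$} is $\E\|B-\E[B|Z]\|_U^2$. For $0<q\le1$ and $\varepsilon>0$, define
\[
\rd(q,\varepsilon)=\sup_B\ \inf\big\{\mi(B;Z):\ Z\text{ has distortion less than }\varepsilon\text{ on }\{\bar B\le q\}\big\}.
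\]
This is the information needed to describe an action on the region it covers with probability at most $q$. Our measure of complexity is
\begin{equation}\label{eq:C}
\cC_T=\cC_T(\cA)=\sup_{q,\varepsilon}\ \min\Big\{\varepsilon T,\ \sqrt{\tfrac{\varepsilon}{q}\,T\,\rd(q,\varepsilon)}\Big\}.
\end{equation}
The factor $\varepsilon/q$, a residual variance divided by an observation rate, takes the place of the information ratio.

The quantity $\cC_T(\cA)$ is monotone in $\cA$, and $\cC_T/\sqrt T$ is nondecreasing in $T$. A constant statistic shows that $\rd(q,\varepsilon)=0$ for $\varepsilon>qd$. Rounding to a net shows that $\rd(q,\varepsilon)\le\log\cN(\cA,\rho,\varepsilon_0)$ for $\varepsilon>\varepsilon_0$, where $\cN$ is the covering number. Hence
\begin{equation}\label{eq:cover}
\cC_T\le\inf_{\varepsilon_0>0}\Big\{\varepsilon_0T+\sqrt{dT\log\cN(\cA,\rho,\varepsilon_0)}\Big\}.
\end{equation}
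The right side is the semi-bandit analogue of the bound in~\cite{source}. Section~\ref{sec:app} shows that it can exceed $\cC_T$ by a power of $T$.

\section{Main Results}

We first prove the upper bound. We then decompose a random action into components about which Gaussian observations reveal very little, and use these components for both lower bounds.

\subsection{An upper bound for every prior and every round}

As in~\cite{rvr14}, we evaluate one history-dependent reward estimate at both $A^\star$ and $A_t$. The difficulty is that TS chooses the observation rates adaptively. We fix a sampling quota at the start of each of several blocks of rounds, and pass any unfilled weight to the next block. The weights resemble the stick-breaking weights of~\cite{hadad}. The noise is then controlled by chaining mutual information~\cite{aav}; chaining was applied to a variant of TS in~\cite{chained}.

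\begin{theorem}\label{thm:upper}
Under \eqref{eq:noise}, for every prior and every $t\ge2$, TS satisfies
\[
\E\ip{A^\star-A_t}{\Theta}\le C\,\frac{\cC_t+d}{t}\,\log^4t .
\]
Consequently, $\Reg\le C(\cC_T\log^4T+d\log^5T)$.
\end{theorem}

\begin{proof}
The regret of one round is at most $d$, so assume $t\ge16$. Form $J=\lceil\log_2t\rceil$ consecutive blocks of $b=\lfloor(t-1)/J\rfloor$ rounds before round $t$. Let $\cF_j$ be the history at the start of block $j$, and put
\[
p_j(x)=\bP(x\in A^\star|\cF_j),\qquad n_j(x)=\lfloor bp_j(x)/2\rfloor .
\]
Sums over $s$ below range over block $j$.

\emph{Step 1: weights.} Let $\chi_s(x)$ indicate that $x$ was covered fewer than $n_j(x)$ times in the rounds of the block preceding $s$. Thus $\sum_s\chi_sA_s\le n_j$. Starting from $r_0=1$, define
\[
\omega_s=r_{j-1}\chi_s/n_j,\qquad r_j=r_{j-1}-\textstyle\sum_s\omega_sA_s,
\]
with $\omega_s=0$ where $n_j=0$. Then $0\le r_j\le r_{j-1}$.

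If $n_j(x)\ge1$ and $r_j(x)>0$, then $\chi_s(x)=1$ throughout the block. By \eqref{eq:match}, at points with $n_j\ge1$,
\[
\E[A^\star r_j|\cF_j]\le\frac{r_{j-1}}b\sum_s\E[A^\star\chi_s|\cF_j]
=\frac{r_{j-1}}b\sum_s\E[A_s\chi_s|\cF_j]\le\frac{r_{j-1}p_j}{2}.
\]
At the remaining points $p_j<2/b$. Thus $\E[A^\star r_j]\le\frac12\E[A^\star r_{j-1}]+2/b$ everywhere, and
\begin{equation}\label{eq:residual}
\E\ip{A_t}{r_J}=\E\ip{A^\star}{r_J}\le5d/b .
\end{equation}

\emph{Step 2: chaining.} Let $B$ be either $A^\star$ or $A_t$; the two have the same law given $\cF_j$. In this step we condition on $\cF_j$. Split $\{n_j\ge1\}$ into at most $\log_2b$ sets $U=\{n_j\ge1,\ q/2<p_j\le q\}$ with $q$ dyadic. Fix one and set $m=bq/8$, so that $n_j\ge m$ on $U$.

Write $\xi_j(\phi)=\sum_sW_s(\phi\,\omega_sA_s)$. If $|\phi|\le\one_U$, then $|m\phi\,\omega_s|\le1$ and $\sum_s\|m\phi\,\omega_sA_s\|^2\le m\|\phi\|^2$. Applying \eqref{eq:noise} round by round gives
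\begin{equation}\label{eq:mgf}
\E\,e^{m\xi_j(\phi)-m\|\phi\|^2}\le1 .
\end{equation}

Put $\Delta=(\cC_b+d)/b$ and $k_*=\lceil\log_2b\rceil+1$. By \eqref{eq:C}, for $0\le k\le k_*$ there is a statistic $Z_k$ with distortion less than $2^k\Delta$ on $U$ and $\mi(B;Z_k)<8m\Delta2^{-k}$. We take $Z_{k_*}$ constant, since $2^{k_*}\Delta>d$. We generate all statistics with independent auxiliary randomness, using the same channels for both choices of $B$.\footnote{The channels can be chosen measurably in $\cF_j$. Both inequalities are strict, so they survive averaging a channel over the cells of a fine finite partition of $\cA$ and rounding its probabilities to rationals. A fixed countable list of channels therefore suffices.}

Let $M_k=\E[B|Z_k]\one_U$. Then
\[
\mi(B;Z_k,Z_{k+1})\le12m\Delta2^{-k},\qquad \E\|M_k-M_{k+1}\|^2\le6\cdot2^k\Delta .
\]
Given $B$, the statistics are independent of the interaction. The Donsker--Varadhan inequality and \eqref{eq:mgf}, with $\phi=\pm2^{-k}(M_k-M_{k+1})$, therefore yield
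\[
m\,\E\xi_j(\phi)\le\mi(B;Z_k,Z_{k+1})+m\,\E\|\phi\|^2\le18m\Delta2^{-k}.
\]
Since $\E\xi_j(M_{k_*})=0$, we obtain $|\E\xi_j(M_0)|\le18k_*\Delta$. Since $B$ is binary, $\E\int_U|B-M_0|\,d\mu=2\E\|B-M_0\|_U^2\le2\Delta$.

\emph{Step 3: comparison.} Let $\hat B_j$ be the sum of the functions $M_0$ over the sets $U$ of block $j$. Define
\[
F(B)=\sum_j\sum_sY_s(\hat B_j\omega_s)=\sum_j\Big(\ip{\hat B_j}{(r_{j-1}-r_j)\Theta}+\xi_j(\hat B_j)\Big).
\]
By \eqref{eq:residual} and Step 2,
\[
\big|\E[\ip B\Theta-F(B)]\big|\le5d/b+CJ\Delta\log^2t .
\]
The estimate $F(B)$ is a function of $(B,H^t)$ and the auxiliary randomness, so $\E F(A^\star)=\E F(A_t)$ by \eqref{eq:match}. As $\Delta\le CJ(\cC_t+d)/t$, the first claim follows. For the second, sum over $t$ using $\cC_t\le\cC_T\sqrt{t/T}$.
\end{proof}

\subsection{Decomposing a random action}

For the rest of this section we work in the Gaussian model and put
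\[
L=C_0\log(2dT),
\]
where $C_0$ is a sufficiently large absolute constant. Inside the proofs, $c$ and $C$ do not depend on $C_0$.

Let $X$ take finitely many values in $L^2(\mu)$, with law $\nu$. Let $P$ be the channel $X\mapsto X+G/\sqrt n$ on a finite-dimensional subspace containing these values. We call $X$ \emph{$n$-contracting} if it satisfies the strong data processing inequality
\[
\kl(\nu'P\|\nu P)\le\tfrac12\kl(\nu'\|\nu)\qquad\text{for all }\nu'.
\]
This property is preserved by translations and, by data processing, by orthogonal projections. It also tensorizes~\cite{agkn}: if $X_1,X_2$ are independent, $n$-contracting and lie in orthogonal subspaces, then $X_1+X_2$ is $n$-contracting. Indeed, by the chain rule, twice the output divergence is at most $\kl(\nu_1'\|\nu_1)+\E'\kl(\nu'_{X_2|Y_1}\|\nu_2)$, where $Y_1$ is the first output. Conditioning on $X_1$ in place of $Y_1$ can only increase the last term.

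The next proposition solves an information bottleneck problem~\cite{ib} and uses the envelope description of strong data processing~\cite{agkn}. Its part (b) comes from an inequality of the type called entropic independence in~\cite{anari}. A related decomposition into concentrated measures appears in~\cite{austin}.

\begin{proposition}\label{prop:split}
Let $B$ be a random action with finitely many values, and let $U\subseteq\cX$, $\lambda>0$ and $0<\delta\le1/2$. There is a statistic $Z$ with
\[
\mi(B;Z)\le\lambda\big[(1+2\log\tfrac1\delta)\,\E\|B-\bar B\|_U^2+2\delta d\big]
\]
such that, conditionally on each value $Z=z$ and with $M_z=\E[B|Z=z]$:
\begin{enumerate}
\item[(a)] $B\one_U$ is $\lambda$-contracting;
\item[(b)] $\E\exp(\lambda\ip{\phi}{B-M_z}_U)\le\exp(\lambda\ip{\phi^2}{M_z(1-M_z)}_U)$ whenever $|\phi|\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Y=B\one_U+G/\sqrt\lambda$, let $P$ denote this channel, and let $h_2$ be the binary entropy. For laws $\nu$ on the support of $B$, set
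\[
\Psi(\nu)=\ent(\nu)-2\mi_\nu(B;Y)-\lambda\int_Uh_2(\E_\nu B)\,d\mu .
\]
If a statistic $Z$ splits $\nu$ into conditional laws $\nu_z$, then
\begin{equation}\label{eq:split}
\Psi(\nu)-\E\Psi(\nu_Z)=\mi(B;Z)-2\mi(Y;Z)-\lambda\int_U\mi(B(x);Z)\,d\mu(x).
\end{equation}
The function $\Psi$ is continuous on a simplex. By Carath\'eodory's theorem, some statistic $Z$ maximizes $\E\Psi(\nu_Z)$. Comparison with a constant statistic gives
\[
\mi(B;Z)\le2\mi(B;Y)+\lambda\int_Uh_2(\bar B)\,d\mu .
\]
The information bound follows from $2\mi(B;Y)\le\lambda\E\|B-\bar B\|_U^2$ and the cross-entropy bound
\[
h_2(p)\le\min(p,1-p)\log\tfrac1\delta+2\delta\le2p(1-p)\log\tfrac1\delta+2\delta .
\]

By maximality, \eqref{eq:split} is nonnegative for every further splitting of $\nu_z$. Given $\nu'\ll\nu_z$, split $\nu_z=\alpha\nu'+(1-\alpha)\nu''$ with $\alpha$ small. The first term in \eqref{eq:split} is then $\alpha\kl(\nu'\|\nu_z)+O(\alpha^2)$. Each of the other mutual informations is at least $\alpha$ times the corresponding divergence. Letting $\alpha\to0$,
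\[
2\kl(\nu'P\|\nu_zP)+\lambda\int_U\kl\big(\mathrm{Ber}(\E_{\nu'}B)\,\|\,\mathrm{Ber}(M_z)\big)\,d\mu\le\kl(\nu'\|\nu_z).
\]
Dropping the integral proves (a). Dropping the first term and applying the Gibbs variational formula, first to $\nu_z$ and then at each $x$, gives
\[
\log\E_{\nu_z}e^{\lambda\ip\phi{B-M_z}_U}\le\lambda\int_U\log\E_{\nu_z}e^{\phi(x)(B(x)-M_z(x))}\,d\mu(x).
\]
Now $e^y\le1+y+y^2$ for $|y|\le1$ proves (b).
\end{proof}

When $\cC_T$ is large, the components retain substantial variance at some scale.

\begin{proposition}\label{prop:scale}
Assume $\cC_T\ge d$ and let $\Delta=\cC_T/(2T)$. There are $q\in[\frac1{2T},1]$, $w\in(0,1]$, a set $U$, and a random action $B$ with finitely many values and a statistic $Z$, with the following properties. We have $\bar B\le2q$ on $U$. With $n=qT$, properties (a) and (b) hold for $\lambda=nw^2$. Finally,
\[
D:=\E\|B-M_Z\|_U^2\quad\text{satisfies}\quad wD\ge\Delta/L .
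\]
\end{proposition}

\begin{proof}
By \eqref{eq:C}, there are $q$, $\varepsilon>\Delta$ and a random action $B^0$ for which distortion less than $\varepsilon$ on $\{\bar B^0\le q\}$ requires information greater than $n\Delta^2/\varepsilon$. In particular $\varepsilon\le qd$, so $q\ge1/(2T)$.

Round $B^0$ to a finite $(q\varepsilon/8)$-net of $\cA$, obtaining $B$, and let $U=\{\bar B^0\le q,\ \bar B\le2q\}$. By Markov's inequality, $\{\bar B^0\le q\}\setminus U$ has measure at most $\varepsilon/8$. A statistic of $B$ with distortion at most $\varepsilon/4$ on $U$ is thus a statistic of $B^0$ with distortion at most $\varepsilon/2+\varepsilon/4+\varepsilon/8<\varepsilon$. It must therefore satisfy
\begin{equation}\label{eq:needed}
\mi(B;Z)>n\Delta^2/\varepsilon .
\end{equation}

Choose $J$ with $2^J\Delta>Ld$ and let $Z_J$ be constant. For $j=J-1,\dots,0$, refine $Z_{j+1}$ to $Z_j$ by applying Proposition~\ref{prop:split} to each conditional law, with $\lambda=n4^{-j}$ and $\delta=\Delta/(32d)$. Note that $1+2\log\frac1\delta\le L/32$. Let $D_j$ be the distortion of $Z_j$ on $U$.

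Suppose that $D_j<2^j\Delta/L$ for all $j<J$. This also holds for $j=J$, so the chain rule gives
\[
\mi(B;Z_j)\le\sum_{i\ge j}n4^{-i}\Big(\frac{2^{i+1}\Delta}{32}+\frac\Delta{16}\Big)\le\frac{n2^{-j}\Delta}4 .
\]
For the $j$ with $2^j\Delta\le\varepsilon<2^{j+1}\Delta$, we get $D_j\le\varepsilon/4$ and $\mi(B;Z_j)\le n\Delta^2/(2\varepsilon)$, contradicting \eqref{eq:needed}. Hence $D_j\ge2^j\Delta/L$ for some $j<J$. Take $Z=Z_j$ and $w=2^{-j}$.
\end{proof}

We also need two facts about Gaussian observations. The second is a form of adaptive composition, known in Gaussian differential privacy~\cite{gdp}.

\begin{proposition}\label{prop:gauss}
(i) If $X$ is $n$-contracting, $Y=X+G/\sqrt n$ and $f$ is $1$-Lipschitz, then
\[
\bP(|f(Y)-\E f(Y)|>r)\le2e^{-nr^2/4}.
\]
(ii) Let $\bP_y$, $y\in\mathbb R^k$, describe an experiment whose observation in round $s\le T$ is $m_s+S_sy$ plus fresh white noise. Suppose that $m_s$ and the linear maps $S_s$ are chosen from the past by a randomized rule not depending on $y$, and that $\sum_sS_s^*S_s\preceq\gamma\,\mathrm{Id}$. For every event $F$ there is $\psi:\mathbb R^k\to[0,1]$ with
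\[
\bP_y(F)=\E\,\psi(y+G/\sqrt\gamma).
\]
If a function of this form is not constant, its composition with $\Phi^{-1}$ is $\sqrt\gamma$-Lipschitz.
\end{proposition}

\begin{proof}
(i) Center $f$ and let $\Lambda(s)=\log\E e^{sf(Y)}$. Gaussian concentration given $X$, the Gibbs formula and the contraction property give
\[
\Lambda(s)\le\frac{s^2}{2n}+\sup_{\nu'}\big\{s\,\E_{\nu'P}f-\kl(\nu'\|\nu)\big\}\le\frac{s^2}{2n}+2\Lambda(s/2).
\]
Iterating and using $\Lambda'(0)=0$ yields $\Lambda(s)\le s^2/n$. Apply Chernoff's bound.

(ii) Append the observation $(\gamma\,\mathrm{Id}-\sum_sS_s^*S_s)^{1/2}y+G$. By the Cameron--Martin formula, $d\bP_y/d\bP_0=\exp(y^\top S-\gamma|y|^2/2)$ for a random vector $S$ that does not depend on $y$. This density has mean one for every $y$. Hence $S$ is $N(0,\gamma\,\mathrm{Id})$ under $\bP_0$, and $N(\gamma y,\gamma\,\mathrm{Id})$ under $\bP_y$. Take $\psi(S/\gamma)=\bP_0(F|S)$. The Lipschitz bound is the Neyman--Pearson lemma for two Gaussian shifts.
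\end{proof}

\subsection{A matching lower bound on every action space}

We hide independent perturbations in disjoint regions, and add a known negative reward that keeps the coverage of the optimal action small. We then show that TS keeps sampling at these small rates, and learns too little to profit from the perturbations.

\begin{theorem}\label{thm:ts}
In the Gaussian model, if $\cC_T(\cA)\ge d$, there is a prior with an almost surely unique optimal action under which TS on $\cA$ satisfies
\[
\Reg\ge c\,\cC_T(\cA)/\log^4(2dT).
\]
\end{theorem}

\begin{proof}
We use the objects of Proposition~\ref{prop:scale}. Note that $D=\E\int_UM_Z(1-M_Z)\,d\mu\ge d/(2LT)$.

\emph{Step 1: disjoint perturbations.} Values $M_Z(x)\le1/(4LT)$ contribute at most $D/2$ to this integral. Hence for some dyadic $p\le1$, the values in $(p/2,p]$ contribute at least $D/(2L)$. Let $K=\lceil p/(8q)\rceil$, so that $qK\le9/8$. Draw $K$ independent copies of $Z$, and let $\nu_k$ and $M_k$ be the corresponding conditional laws and means of $B$. The sets
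\[
V_k=\Big\{x\in U:\ p/2<M_k(x)\le p,\ \textstyle\sum_{l\ne k}M_l(x)\le p/2\Big\}
\]
are disjoint. At each $x\in U$, the last condition is independent of $M_k$ and has probability at least $1/2$ by Markov's inequality. We can therefore fix the copies of $Z$ so that
\[
g:=\frac wK\sum_k\int_{V_k}M_k(1-M_k)\,d\mu\ge\frac{\Delta}{4L^2}.
\]
Let $V=\bigcup_kV_k$, draw $B_k\sim\nu_k$ independently, and set
\[
\xi=w\sum_k(B_k-M_k)\one_{V_k}.
\]
Then $|\xi|\le1$, and $\xi$ is $n$-contracting by (a) and tensorization. If $\iota$ is an independent uniform index, then $\E\ip{B_\iota}\xi=g$, and the coverage of $B_\iota$ on $V$ is at most $3p/(2K)\le12q$.

\emph{Step 2: the prior.} Consider
\[
\E\ip{A}{(1-u)\xi-2u}+54q\int u\,d\mu ,
\]
minimized over functions $0\le u\le\one_V$ and maximized over couplings of $\xi$ with a random action $A$. Both domains are convex and weakly compact, and the expression is affine and continuous in each argument. By the minimax theorem~\cite{sion}, it has a saddle point $(u,A)$.

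Put $\zeta=(1-u)\xi$ and $V'=V\cap\{u<1\}$, so that $\zeta$ vanishes outside $V'$. Almost surely, $A$ maximizes $\ip a{\zeta-2u}$ over $\cA$. The coefficient of $u(x)$ in the objective is $54q-\E[A(x)(\xi(x)+2)]$, and $1\le\xi+2\le3$. Optimality of $u$ thus implies
\[
\bar A\le54q\ \text{ on }V',\qquad \bar A\ge18q\ \text{ on }\{u>0\}.
\]
Comparing $A$ with $B_\iota$ gives
\begin{equation}\label{eq:gain}
\E\ip A\zeta\ge\E\ip{B_\iota}\xi-\E\ip{B_\iota}{u(\xi+2)}+2\ip{\bar A}u\ge g .
\end{equation}
With $\eta=L^{-2}$ and $\delta=e^{-L/8}$, the prior is the law of
\[
\Theta=\eta(\zeta-2u)+\delta(2A-1).
\]
We have $|\Theta|\le1$, and the last term makes $A^\star=A$ the unique optimal action.

\emph{Step 3: near independence.} Let $N_t=\sum_{s<t}A_s$ and $N=\lceil432n+L\rceil$. Define the decreasing events
\[
\cG_t=\big\{\mu(\{x\in V':N_t(x)\ge N\})\le\delta^2\big\}.
\]
Let $t\le T$, let $F\subseteq\cG_t$ be determined by $(H^t,A_t)$, and let $E$ be determined by $(\xi,A)$. We claim that
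\begin{equation}\label{eq:indep}
|\bP(F\cap E)-\bP(F)\bP(E)|\le\tfrac1{500}\bP(F)\bP(E)+Ce^{-L}.
\end{equation}

Write $\alpha\approx\beta$ if each number is at most $1+CL^{-1/2}$ times the other, plus $Ce^{-L}$. Then $\Phi(z)\approx\Phi(z')$ whenever $|z-z'|\le C/L$. To see this, compare the two shifted normal densities on $[-2\sqrt L,2\sqrt L]$ and bound their tails.

For $y$ in the span of the values of $\xi$, let $\bP'_y$ describe the same decision rule when, in round $s$, the function $\Theta$ is replaced by
\[
\eta\big((1-u)\,y\,\one\{N_s<N\}-2u\big).
\]
On $\cG_s$, this function at $y=\xi$ differs from $\Theta$ by a function of squared norm at most $4d\delta^2$. Setting the difference to zero once $\cG_s$ fails does not affect the probability of $F$. Apply Proposition~\ref{prop:gauss}(ii) with a scalar parameter multiplying this difference. Since $2\delta\sqrt{dT}\le1/L$, we obtain $\bP(F|\xi,A)\approx\bP'_\xi(F)$.

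The family $\bP'_y$ satisfies the assumptions of Proposition~\ref{prop:gauss}(ii) with $\gamma=N\eta^2\le Cn/L^3\le n/2$. Splitting the Gaussian vector there into two independent parts gives
\[
\bP'_\xi(F)=\E[v(Y)|\xi,A],\qquad Y=\xi+G/\sqrt n,
\]
where $v$ is constant or $\Phi^{-1}\circ v$ is $\sqrt{2\gamma}$-Lipschitz. In the latter case, part (i) shows that $\Phi^{-1}(v(Y))$ is within $C/L$ of its mean, except with probability $2e^{-L}$. In both cases $\bP(F\cap E)\approx v_0\bP(E)$ for a constant $v_0$ that does not depend on $E$. Applying this also to the sure event proves \eqref{eq:indep}.

\emph{Step 4: the sampling rates stay small.} Fix $x\in V'$ and let $p_s(x)=\bP(x\in A^\star|H^s)$. Take $E=\{x\in A^\star\}$ and $F=\cG_s\cap\{p_s(x)>216q\}$. By \eqref{eq:indep},
\[
216q\,\bP(F)\le\bP(F\cap E)\le108q\,\bP(F)+Ce^{-L},
\]
so $\bP(F)\le CTe^{-L}$. Since $\exp(N_{t+1}(x)-2\sum_{s\le t}p_s(x))$ is a supermartingale,
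\[
\bP(\cG_t,\ N_{t+1}(x)\ge N)\le CT^2e^{-L}+e^{432n-N}\le CT^2e^{-L}.
\]
Integration over $x$ and Markov's inequality give $\bP(\cG_t\setminus\cG_{t+1})\le CdT^2e^{-L}/\delta^2$. As $\cG_1$ always holds, $\bP(\cG_T^c)\le e^{-L/2}$.

\emph{Step 5: the regret.} For $x\in V_k\cap V'$, let $E=\{x\in B_k\}$ and $F=\cG_t\cap\{x\in A_t\}$. Then $\zeta(x)=w(1-u(x))(\one_E-\bP(E))$, and $\bP(F)\le54q$ by \eqref{eq:match}. Applying \eqref{eq:indep} to the less likely of $E$ and $E^c$,
\[
\E[\one_F\zeta(x)]\le\tfrac{108}{500}\,qw\,M_k(x)(1-M_k(x))+Ce^{-L}.
\]
Integrating, and using $g\ge d/(8TL^2)$, we get
\[
\E\ip{A_t}\zeta\le\tfrac{108}{500}\,qKg+Cde^{-L/2}\le g/2 .
\]
In $\E\ip{A^\star-A_t}\Theta$, the term $-2\eta u$ cancels by \eqref{eq:match}, and the term containing $\delta$ is nonnegative. By \eqref{eq:gain}, each round has regret at least $\eta g/2\ge\Delta/(8L^4)$.
\end{proof}

\subsection{A lower bound for all policies}

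A general policy can concentrate its observations on a few perturbations. We therefore make all but one of them useless. A soft covering argument, as in~\cite{cuff} but with adaptive observations, shows that the useful one cannot be found.

\begin{theorem}\label{thm:all}
In the Gaussian model, if $\cC_T(\cA)\ge d$, there are a finite $\cA'\subseteq\cA$ and a prior such that every policy for the problem with action space $\cA'$ satisfies
\[
\Reg\ge c\,\cC_T(\cA)/\log^3(2dT).
\]
\end{theorem}

\begin{proof}
Use the objects of Proposition~\ref{prop:scale}, and let $v=\E\|B-\bar B\|_U^2\ge D\ge\Delta/L$.

Suppose first that $v\ge n\Delta^2/L^6$. Let $\cA'$ consist of $K=\max\{2,\lfloor1/(4q)\rfloor\}$ independent copies $B_k$ of $B$. Let $S_k$ be the set of points covered only by $B_k$, and let $s_k=\mu(S_k)$. Then $\E s_k\ge\int_U\bar B(1-\bar B)^{K-1}d\mu\ge v/2$. Fix a realization with $\sum_ks_k\ge Kv/2$, and consider the indices with $s_k\ge v/4$. Their total is $S\ge Kv/4\ge v/(32q)$. Put $g=c_0\min\{v,\sqrt{v/n}\}\ge c_0\Delta/L^3$, with $c_0$ a small constant.

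If each of these $s_k$ is at most $S/2$, take $\Theta=g\one_{S_k}/s_k$ with probability $s_k/S$. Only $B_k$ observes this signal. The divergence of the law of the history under $\Theta=0$ from its law under this alternative is therefore, on average, at most $Tg^2/(2S)\le16c_0^2$. If instead some $s_k>S/2$, take $\Theta=\pm g\one_{S_k}/s_k$ with a uniform sign. The divergence between the two laws is at most $128c_0^2$. In either case, Pinsker's inequality shows that each round has regret $g$ with probability at least $1/4$.

From now on, assume $v<n\Delta^2/L^6$.

\emph{Step 1: choosing components.} Let $\sigma_z=M_z(1-M_z)$. Split the values of $\int_U\sigma_Z\,d\mu$ in $[D/2,d]$ dyadically. For some $s$, the probability $\beta=\bP(s/2<\int_U\sigma_Z\,d\mu\le s)$ satisfies
\[
D/(2L)\le\beta s\le2v .
\]
In particular $s\ge d/(4L^2T)$. With $\lambda=nw^2$, we also obtain
\begin{equation}\label{eq:large}
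2\lambda s\ge\frac{\lambda s^2\beta}{v}\ge\frac{n(w\beta s)^2}{v}\ge\frac{L^2}4 .
\end{equation}
Condition $Z$ on the event defining $\beta$ and on $\|M_Z-\bar B\|_U^2\le2v/\beta$. By Markov's inequality, their intersection has probability at least $\beta/2$. The conditional mean of $M_Z$ is thus at most $4q/\beta$ on $U$.

Draw $K_0=\lceil\beta/(4q)\rceil\le T$ independent values from this conditional law. Denote their components by $\nu_k,M_k,\sigma_k$, and let $V=U\cap\{\sum_kM_k\le3\}$. At each $x\in U$ we have $\bP(\sum_{l\ne k}M_l(x)\le2)\ge1/2$. We can therefore fix the values so that the average of $\int_V\sigma_k\,d\mu$ is at least $s/4$. At least $K_0/7$ of these integrals are then at least $s/8$. Moreover, $\sum_{k,l}\ip{M_k}{\sigma_l}_V\le3K_0s$. Hence we can retain $K\ge K_0/14$ indices satisfying
\begin{equation}\label{eq:good}
s/8\le\int_V\sigma_k\,d\mu\le s,\qquad\sum_l\ip{M_k}{\sigma_l}_V\le42s .
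\end{equation}
We discard the other indices and keep $V$ unchanged.

\emph{Step 2: the instance.} For independent $B_k\sim\nu_k$, set
\[
X_k=(B_k-M_k)\one_V,\qquad X=\sum_kX_k,\qquad\Theta=\eta[X],\qquad\eta=w\sqrt\beta/L,
\]
where $[\cdot]$ clips to $[-L,L]$. Let $h=c_1\lambda s$, with $c_1$ a small constant, and let $m=\lceil e^{4h}\rceil$. The action space $\cA'$ is a codebook of independent draws $b_{kj}\sim\nu_k$, for $k\le K$ and $j\le m$.

Under the \emph{null law} $\bP_0$, the $B_k$ are independent of the codebook. Under the \emph{planted law}, a uniform pair $(\iota,\jmath)$ is drawn and $B_\iota$ is replaced by $b_{\iota\jmath}$. Our prior is the planted law given the codebook. We let the policy depend on the codebook and bound the regret averaged over codebooks, which suffices.

We need three estimates. On $V$, the sum $\sum_kB_k(x)$ has mean at most $3$. Chernoff's bound gives
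\begin{equation}\label{eq:clip}
\E\int\Big(\sum_k|X_k|-L\Big)_+d\mu\le Cde^{-L}\le se^{-L/2}.
\end{equation}
By (b) and $\sum_k\sigma_k\le3$ on $V$, for $|\phi|\le1$,
\begin{equation}\label{eq:tail}
\bP(|\ip\phi X|>y)\le2\exp\Big(-\lambda\min\Big\{\frac{y^2}{12\|\phi\|_V^2},\frac y2\Big\}\Big).
\end{equation}
The same bound holds for $X-X_k$. Finally, on $V$ we have
\begin{equation}\label{eq:square}
X_k^2=\sigma_k+(1-2M_k)X_k .
\end{equation}
By (b) and \eqref{eq:good}, it follows that $s/10\le\|X_k\|^2\le2s$ except with probability $2e^{-c\lambda s}$. The same applies to each $\|b_{kj}-M_k\|_V^2$.

\emph{Step 3: the planted action is best.} Under the planted law, given $(\iota,\jmath)$, the vector $(B_k)$ has its null distribution and is independent of the other codewords. Combine \eqref{eq:large} and \eqref{eq:clip}--\eqref{eq:square} with a union bound. If $c_1$ is small enough, then with probability at least $0.9$ we have $\|X_\iota\|^2\ge s/10$, and each of
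\[
\max_{(k,j)\ne(\iota,\jmath)}|\ip{b_{kj}-M_k}X|,\qquad\max_k|\ip{M_k-\bar B}X|,\qquad|\ip{X_\iota}{X-X_\iota}|,\qquad\int|X-[X]|\,d\mu
\]
is at most $s/100$. On this event, the expected reward of $b_{\iota\jmath}$ exceeds that of every other codeword by at least $\eta s/20$.

\emph{Step 4: little is learned about a typical component.} Work under $\bP_0$ and let $Q=\sum_kX_k^2$. A codeword $a=b_{kj}$ satisfies $a\le2(a-M_k)^2+2M_k$, so
\[
\ip aQ\le2L\|a-M_k\|_V^2+2\int(Q-L)_+\,d\mu+2\ip{M_k}Q .
\]
By (b), \eqref{eq:good} and \eqref{eq:square}, $\E_0e^{\lambda\ip{M_k}Q}\le e^{84\lambda s}$. Thus $\E_0\max_k\ip{M_k}Q\le84s+(\log K)/\lambda\le85s$. Also,
\[
\E_0\max_{k,j}\|b_{kj}-M_k\|_V^2\le2s+2dKme^{-c\lambda s}\le3s .
\]
With \eqref{eq:clip}, these bounds give $\E_0\max_{a\in\cA'}\ip aQ\le CLs$.

Let $i_k$ be the mutual information between $B_k$ and $H^{T+1}$, given the codebook and $B_{-k}=(B_l)_{l\ne k}$. It is at most the expected divergence from the experiment in which $X_k$ is set to zero. Clipping is $1$-Lipschitz, so $i_k\le\frac12\eta^2\sum_t\E_0\ip{A_t}{X_k^2}$. Since $K\ge\beta/(56q)$,
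\begin{equation}\label{eq:info}
\frac1K\sum_ki_k\le\frac{C\eta^2TLs}K\le\frac{Ch}L .
\end{equation}

\emph{Step 5: the planted action is not found.} Let $\nu_k(b)\ell_k(b)$ be the null posterior probability of $B_k=b$, given the codebook, $B_{-k}$ and $H^{T+1}$. The policy cancels in Bayes' formula, so the function $\ell_k$ depends only on $B_{-k}$ and the history. Given $(\iota,\jmath)=(k,j)$, the planted law of the codebook, $B_{-k}$ and $H^{T+1}$ has density $\ell_k(b_{kj})$ with respect to the null law.

Put $\tilde\ell_k=\ell_k\one\{\ell_k\le e^h\}$, and write $\nu_k(\tilde\ell_k)$ for its mean under $\nu_k$. Since $\E_0(\log\ell_k(B_k))_+\le i_k+1$,
\begin{equation}\label{eq:trunc}
\E_0\,\nu_k(\tilde\ell_k)=\bP_0(\ell_k(B_k)\le e^h)\ge1-(i_k+1)/h .
\end{equation}

Condition on all the $B_l$ and all the noises. For each fixed sequence of $T$ codeword indices, the resulting function $\tilde\ell_k$ depends on at most $T$ codewords. Hoeffding's lemma applies to its values at the remaining codewords. The policy follows one of these $(Km)^T$ sequences, so the sub-Gaussian maximal inequality gives
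\begin{equation}\label{eq:soft}
\E_0\Big[\nu_k(\tilde\ell_k)-\frac1m\sum_j\tilde\ell_k(b_{kj})\Big]\le\frac Tm+e^h\sqrt{\frac{T\log(Km)}{2m}}\le\frac1{100}.
\end{equation}
The last step uses $h\ge cL^2$.

In a given round the policy selects a single index. By \eqref{eq:info}--\eqref{eq:soft}, the planted probability that this index differs from $(\iota,\jmath)$ is at least
\[
\frac1K\sum_k\E_0\Big[\frac1m\sum_j\tilde\ell_k(b_{kj})\Big]-\frac{e^h}m\ge0.9 .
\]
Together with Step 3, each round has regret at least $0.8\,\eta s/20\ge c\Delta/L^3$.
\end{proof}

Theorems~\ref{thm:upper}--\ref{thm:all} and the monotonicity of $\cC_T$ give the characterization.

\begin{corollary}\label{cor:main}
In the Gaussian model, if $\cC_T(\cA)\ge d$, the following quantities agree up to factors polynomial in $\log(2dT)$:
\begin{enumerate}
\item the rate-distortion complexity $\cC_T(\cA)$;
\item the largest Bayesian regret of TS on $\cA$, over all priors;
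\item the largest regret of a Bayes-optimal policy, over all priors and all finite subfamilies of $\cA$.
\end{enumerate}
\end{corollary}

If $\cA$ has at least two elements, then $\cC_T\ge\cC_1\sqrt T$ with $\cC_1>0$. The hypothesis therefore holds for all sufficiently large $T$.

\section{Application to Families of Sets}\label{sec:app}

For unions of at most $k$ intervals in $[0,1]$, Theorem~\ref{thm:upper} and \eqref{eq:cover} give regret $\tilde O(\sqrt{kT})$, also under Poisson observations. The bound in~\cite{grant}, for a histogram version of TS, is $\tilde O(T^{2/3})$. For richer families, covering numbers no longer suffice.

We use one lower bound on $\cC_T$. Suppose that $\cX$ contains $K$ disjoint rows, each made of $m$ disjoint cells of measure $\alpha$, and that every union of cells from one row is an action. Then
\begin{equation}\label{eq:rows}
\cC_T\ge\min\big\{\alpha mT/8,\ m\sqrt{\alpha KT/32}\big\}.
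\end{equation}
To prove this, let $B$ choose a uniform row and include each of its cells according to an independent fair bit. Its coverage is at most $1/K$. If $Z$ has distortion less than $\alpha m/8$, then the expected variances of the bits, given $Z$ and the row, sum to less than $m/8$. Independence of the bits and Pinsker's inequality give $\mi(B;Z)\ge2(m/4-m/8)=m/4$. Substituting in \eqref{eq:C} proves \eqref{eq:rows}.

\begin{proposition}
Let $\cX=[0,1]^2$ with Lebesgue measure. Let $\cA_1$ consist of the regions $\{y\le f(u)\}$ and $\cA_2$ of the regions $\{f_1(u)\le y\le f_2(u)\}$, where all functions are $1$-Lipschitz from $[0,1]$ to $[0,1]$. Both families have metric entropy of order $1/\varepsilon$. In the Gaussian model, the worst-case Bayesian regret of TS is $\tilde\Theta(T^{1/2})$ on $\cA_1$ and $\tilde\Theta(T^{2/3})$ on $\cA_2$.
\end{proposition}

\begin{proof}
The entropy upper bound is that of Lipschitz functions~\cite{kt}. The lower bound follows from a Hamming packing of the subsets of $K$ adjacent triangles with base $1/K$ and height $1/(2K)$.

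For $\cA_2$, place such a row of triangles in each of $K$ horizontal strips. Then \eqref{eq:rows} applies with $m=K$ and $\alpha=1/(4K^2)$. Taking $K=\lceil T^{1/3}\rceil$ gives $\cC_T\ge cT^{2/3}$, and \eqref{eq:cover} gives the matching upper bound.

For a random action in $\cA_1$ with boundary $f$, let $g(u)=\inf\{y\ge0:\bP(f(u)>y)\le q\}$. This quantile is $1$-Lipschitz, and $\{\bar B\le q\}$ lies above its graph. There the action is determined by the $2$-Lipschitz function $(f-g)_+$, which is nonzero at each $u$ with probability at most $q$. Record its values on a grid of spacing $\varepsilon/4$, rounded up to multiples of $\varepsilon/4$. This statistic has distortion less than $\varepsilon$, and each recorded value has entropy at most $Cq\log(e/(q\varepsilon))$. Only $\varepsilon\le q$ matters, and in that range
\[
\rd(q,\varepsilon)\le C(q/\varepsilon)\log(e/\varepsilon).
\]
Hence $c\sqrt T\le\cC_T\le C\sqrt{T\log T}$. Apply Corollary~\ref{cor:main} to both families.
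\end{proof}

The last example shows that Theorem~\ref{thm:all} needs a subfamily. Actions that are far from optimal can be very informative, and TS does not take advantage of them.

\begin{proposition}
Let $T=32K$, $m=T^2$ and $\cX=\{1,\dots,K\}\times\{1,\dots,m\}$, with counting measure. Let $\cA$ consist of all subsets of a single row and all full columns. In the Gaussian model, TS has regret at least $cmT/\log^4T$ under some prior. Another policy has regret at most $CmT^{4/5}\sqrt{\log T}$ for every $\Theta$.
\end{proposition}

\begin{proof}
By \eqref{eq:rows}, $\cC_T\ge mK=d$, so Theorem~\ref{thm:ts} gives the first claim.

For the second, let $r=\lceil T^{2/5}\rceil$. Draw $r$ independent uniform columns and play each $r$ times. In each row, average the positive parts of the $r$ empirical means. This estimates $\frac1m\sum_j\Theta(k,j)_+$ with bias at most $r^{-1/2}$ and sub-Gaussian fluctuations of order $r^{-1/2}$. The expected maximal error over the rows is thus at most $C\sqrt{(\log T)/r}$. Play the row with the largest estimate $r$ times, and from then on play its cells with positive empirical mean. This last choice loses at most $m/\sqrt r$ per round in expectation. A column has expected reward at most $K$, so the total regret is at most $C(mr^2+mT\sqrt{(\log T)/r}+KT)$.
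\end{proof}

\section{Conclusion}

We showed that the rate-distortion analysis of Thompson Sampling has a converse under semi-bandit feedback. When distortion is measured on the regions observed at a given rate, a single quantity determines the worst-case Bayesian regret on every compact action space, up to logarithmic factors. Our lower bounds assume Gaussian noise and $\cC_T\ge d$, and we have not optimized the logarithms. It remains to find the analogous quantity for the optimal regret on the full action space, which must also account for actions that are useful only for the information they provide.

\end{document}
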